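# THE RESOLUTION LIMIT OF FEATURE LEARNING IN RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over-parameterized ReLU networks are thought to generalize in one dimension because training keeps them nearly straight between data points. It has been proposed that this mechanism does not depend on the kernel regime. We determine its range of validity for two-layer networks on the circle, in terms of the strength $\gamma$ of feature learning. On $n$ equispaced samples of a $C^1$ function, a wide network interpolates with risk $\widetilde O(n^{-2})$ if $\gamma$ is below $1/n$ by a polylogarithmic factor. Above $1/n$, training can merge its breakpoints permanently, and the worst-case risk is $\widetilde\Theta(\gamma^2)$ up to $\gamma\asymp(\log n)^{-1/2}$. In the standard mean-field scaling $\gamma=1$, the worst-case risk is at least $c/\log n$ with arbitrarily large width. At width $m$ it is at least $c/\log m$ with arbitrarily many samples. Feature learning therefore needs exponential resources on a class that lazy training learns with polynomial resources.

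## 1 INTRODUCTION

A large network can fit its data in many ways, and gradient methods tend to choose a simple one. The manuscript *A mechanism of implicit regularization in deep learning* (Anonymous) explains this through the breakpoints on a path between two inputs. The slope changes by a small random amount at each breakpoint, so the network stays nearly straight. The manuscript derives a risk of $O(n^{-2})$ for univariate $C^1$ targets and presents the mechanism as independent of the neural tangent kernel (NTK). Its estimates, however, require that the weights barely move.

**Question 1.** *How much feature learning can this mechanism tolerate?*

Mean-field theory suggests that a sufficiently wide network succeeds even when its weights move far. It says little about how wide the network must be.

**Question 2.** *Once the breakpoints move, do polynomially many samples and neurons still suffice?*

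**Question 3.** *How does the generalization error depend on the strength of feature learning?*

We answer these questions for the simplest network with trainable breakpoints. The key is a separation of time scales. When the residual oscillates at frequency $N$, breakpoints cluster $N^2$ times faster than their weights grow. Their spacing can therefore contract by $e^{-cN^2}$ before the target has been fitted. With fewer than $e^{cN^2}$ samples or neurons, no breakpoint remains between the clusters.

**Difference from NTK and small initialization.**

- NTK analysis gives sufficient conditions for success. We show that in the worst case over $C^1$, moving the breakpoints by less than the sample spacing is also necessary, up to logarithms.
- Known failures at large width use a very small or degenerate initialization. Ours occur at every fixed strength of feature learning, however weak, with uniform inputs and uniform initial breakpoints.

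**Our Contributions.**

- We locate the threshold for interpolation at $\gamma\approx1/n$ (Theorems 1 and 2).
- We prove exponential lower bounds on sample size and width for mean-field training in one dimension. They hold at every stopping time (Theorem 2).
- We determine the worst-case risk as a function of $\gamma$, up to logarithms (Theorem 5).

## 2 PRELIMINARIES AND NOTATION

**Notation.** Inputs are $x(\theta)=(\cos\theta,\sin\theta)$, with $\theta\in\mathbb R/2\pi\mathbb Z$. The norm $\|\cdot\|$ is that of $L^2(d\theta/2\pi)$. Dots denote time derivatives, and $c,C$ are positive absolute constants. Put $\phi(u)=\max(u,0)$ and $\sigma(\theta)=\phi(\sin\theta)$.

**Network structure.** For even $m$ and $\gamma>0$, let
$$f(\theta)=\frac1{\gamma m}\sum_{j=1}^m a_j\,\phi(w_j\cdot x(\theta)).$$
The mean-field scaling is $\gamma=1$, and the NTK scaling is $\gamma\asymp m^{-1/2}$ (Chizat et al., 2019). Each such network is a $\pi$-periodic function plus a linear function of $x$. We therefore use the target class
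$$\mathcal F=\{f^*\in C^1:\ f^*\text{ is }\pi\text{-periodic},\ |f^*|\le1,\ |f^{*\prime}|\le1\}.$$

**Dataset and loss function.** The residual is $r=f^*-f$ and the loss is $\frac12\int r^2d\mu$. Unless stated otherwise, $\mu$ is uniform on the *grid* $\{2\pi i/n\}$ with even $n\ge4$, or $\mu=d\theta/2\pi$, which we call $n=\infty$. Inner products are taken in $L^2(\mu)$. The risk is $\|f-f^*\|^2$.

**Gradient flow with random initialization.** Half of the $a_j$ start at $1$ and half at $-1$. The $w_j$ start independent and uniform on the unit circle. Both layers are trained. After rescaling time,
$$\dot a_j=\gamma\int r\,\phi(w_j\cdot x)\,d\mu,\qquad \dot w_j=\gamma a_j\int r\,\phi'(w_j\cdot x)\,x\,d\mu .$$
A *gradient flow* is any absolutely continuous solution, with any choices of $\phi'(0)\in[0,1]$. The loss is nonincreasing and $a_j^2-|w_j|^2$ remains zero.

Each neuron thus has a fixed sign $s_j$, a mass $q_j=|w_j|^2$, and breakpoints at $\beta_j$ and $\beta_j+\pi$. Define $G_h(\beta)=\int h(\theta)\sigma(\theta-\beta)\,d\mu(\theta)$ and $G=G_r$. Then
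$$f=\frac1{\gamma m}\sum_j s_jq_j\,\sigma(\cdot-\beta_j),\qquad \dot\beta_j=\gamma s_jG'(\beta_j),\qquad \dot q_j=2\gamma s_jq_jG(\beta_j).\tag{1}$$
At a data point, $G'$ is computed with the chosen values of $\phi'(0)$. Since $\sigma''+\sigma$ consists of unit masses at $0$ and $\pi$,
$$G_h''+G_h=h\mu+(h\mu)(\cdot+\pi),\qquad |G_h|,\ |G_h'|\le\|h\|_{L^1(\mu)}.\tag{2}$$

An initialization is *$\varepsilon$-regular* if the neurons of each sign can be numbered so that the $i$-th has $\beta$ within $\varepsilon$ of $4\pi i/m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this has probability at least $1-Ce^{-cm\varepsilon^2}$.

We also use Koksma's inequality. If a signed measure $\nu$ satisfies $|\nu(I)|\le\ell$ for every arc $I$, then $|\int F\,d\nu|\le\ell(\|F\|_\infty+\operatorname{TV}F)$.

**Theorem 1 (Convergence under Weak Feature Learning).** *Let $f^*\in\mathcal F$, $\gamma\le c$ and $m\ge1/\gamma$, and let the initialization be $\gamma$-regular. Put $\varrho=\gamma\log^2(1/\gamma)$. Every gradient flow satisfies*
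$$\inf_t\|f_t-f^*\|_\infty\le C\left(\varrho+\frac{\log n}{n}\right).$$
*If $\varrho\le c/n$, the flow converges to an interpolant with Lipschitz constant at most $C\log n$.*

The term $\log n/n$ is zero for $n=\infty$. The interpolant lies within $C\log n/n$ of the linear interpolation of the data. The proof is in §A.3.

## 3 BREAKPOINT TRANSPORT ANALYSIS

**Definition 3.1 (Target and Knots).** For even $N$ and $A>0$, let
$$f^*(\theta)=-A\cos^3(N\theta).$$
The *knots* are $\kappa_k=k\pi/N$, for $0\le k<2N$. Knot $k$ is a *sink* for neurons of sign $(-1)^k$ and a *source* for the others. Its *zone* is the arc $|\beta-\kappa_k|\le1/(20N)$.

We say that training *fails* if, for every gradient flow and every $t\ge0$, both $\|f_t-f^*\|^2$ and $\int(f_t-f^*)^2d\mu$ are at least $A^2/100$.

**Theorem 2 (Collapse of Breakpoints).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $N\ge C_0$ and $C_0N^{-2}\le\gamma A\le1$.*

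*(a) On a grid with $2N\mid n$ and $C_0N\le n\le e^{c_0N^2}$, the probability that training fails tends to one as $m\to\infty$.*

*(b) If $N^{C_0}\le m\le e^{c_0N^2}$, training with $n=\infty$ fails with probability at least $1-1/m$. For the empirical measure of $n$ i.i.d. uniform inputs, it fails with probability at least $1-1/m-o(1)$ as $n\to\infty$.*

### 3.1 INTUITION BEHIND THE COLLAPSE

Replacing $(f,f^*)$ by $(\gamma f,\gamma f^*)$ reduces the theorem to $\gamma=1$. We assume this in §3, §A.1 and §A.2, so that $C_0N^{-2}\le A\le1$. We take $C_0$ large and $c_0$ small.

Let $\mathcal S$ be the group generated by $f(\theta)\mapsto f(-\theta)$ and $f(\theta)\mapsto-f(\theta+\pi/N)$. These maps act on neurons by $(s,\beta)\mapsto(s,\pi-\beta)$ and $(s,\beta)\mapsto(-s,\beta-\pi/N)$. They preserve $f^*$ and $\mu$, so they map gradient flows to gradient flows. The *asymmetry* of $f$ is
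$$\delta=\max_{U\in\mathcal S}\|f-Uf\|_\infty.$$

**Step 1: the sweep.** A nearly symmetric network of bounded mass is too small to affect the residual. Its breakpoints then move from sources to sinks.

**Lemma 3 (Sweep).** *If all $q_j\le2$, then*
$$\|f\|_\infty\le CN^{-2}+\delta,\qquad |G|\le CAN^{-2}+\delta,\qquad |G'|\le CAN^{-1}+\delta .$$
*A breakpoint at distance $d>0$ from the set of knots moves toward its nearest sink with speed at least $cA(d+1/n)-\delta$.*

Masses change on the time scale $N^2/A$. On a grid, the sweep ends in time $O(A^{-1}\log n)$. For $n=\infty$, we will show that the last neuron leaves its source in time $O(A^{-1}\log m)$.

**Step 2: the trap.** After the sweep, the network is essentially a triangle wave. Let $\Lambda$ be the $2\pi/N$-periodic function with
$$\Lambda(\theta)=\frac{\sin(\pi/2N-|\theta|)}{\sin(\pi/2N)}\qquad(|\theta|\le\pi/N).$$
Then
$$\sum_k(-1)^k\sigma(\theta-\kappa_k)=-\tan(\pi/2N)\,\Lambda(\theta).\tag{3}$$
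Indeed, both sides change sign under translation by $\pi/N$, and both solve the same equation $u''+u=2\sum_k(-1)^k\delta_{\kappa_k}$.

The *comparison network* has mass $\bar M$ and sign $(-1)^k$ at knot $k$. By (3), it is
$$\bar f=-Az\Lambda,\qquad Az=\bar M\tan(\pi/2N).$$
Put $\bar G=G_{f^*-\bar f}$ and $g=\bar G(0)$, and let $\dot{\bar M}=2g\bar M$. Its limiting amplitude is below the peaks of the target, so the sinks keep attracting.

To measure distance from $\bar f$, let $J$ be a set of neurons lying in zones of their sinks. Let $\xi_j$ be the displacement of $\beta_j$ from its sink, and let $M_k$ be the sum of $q_j/m$ over the neurons of $J$ in zone $k$. Define
$$X=\frac1m\sum_{j\in J}q_j\xi_j^2,\qquad H=\sum_k\left(M_k-\bar M+\bar M\log\frac{\bar M}{M_k}\right),\qquad D=X+H .$$
This combination of entropy and spatial spread follows the analysis of sparse minimizers by Chizat (2022).

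**Lemma 4 (Trap).** *(i) There is $z_*\in[0.9,0.95]$ such that $z$ increases to $z_*$ from any value in $(0,z_*)$. For $0\le z\le z_*$, the risk and the mean squared training error of $\bar f$ are at least $0.014A^2$. Moreover $|\bar G|\le CAN^{-2}$, and in the zone of a sink $\kappa$ for sign $s$,*
$$s\,\xi\,\bar G'(\kappa+\xi)\le-cA|\xi|\,(|\xi|+1/n).\tag{4}$$

*For the next two parts, suppose that $\bar M\ge c/N$ and $z\le z_*$ at time $t_0$.*

*(ii) Let $n=\infty$, and suppose $m^{-1}\sum_{j\notin J}q_j\le\zeta$ on $[t_0,t_1)$. Assume*
$$D_0:=D(t_0)+\zeta^2(1+t_1-t_0)\le N^{-20},$$
*where $t_1=\infty$ is allowed if $\zeta=0$. Then on $[t_0,t_1)$ the neurons of $J$ stay in their zones, $D\le CN^2D_0$, and $\|f-\bar f\|_\infty\le N^{-7}$.*

*(iii) On a grid, suppose that every neuron is at a sink at time $t_0$. If $H(t_0)$ is small enough in terms of $n,N,A$, the neurons stay there forever and $H\le CN^2H(t_0)$.*

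The lemmas are proved in §A.1 and §A.2.

### 3.2 PROOF OF THEOREM 2

In each case we show that $\|f_t\|_\infty\le A/10$ until some time $T_1$, and that $f_t$ stays close to a comparison network afterward. Lemma 4(i) then gives failure. Put $\varepsilon=m^{-1/3}$.

**Part (a).** Here $C'$ may depend on $n,N,A$, but not on $m$. With probability tending to one, the initialization is $\varepsilon$-regular and no breakpoint starts at a knot. In particular, $\delta(0)\le C\varepsilon$.

Let $T_1=CA^{-1}\log n$. Stop earlier if $\delta$ reaches $A/(nN^2)$ or some $q_j$ leaves $(1/2,2)$. Until then, Lemma 3 gives speeds at least $cA(d+1/n)$ and
$$|\log q_j|\le CN^{-2}\log n<\log2 .$$
It remains to show that $\delta$ cannot cause an early stop.

Compare $f$ with $Uf$, for $U\in\mathcal S$. Fix a sign and an open arc from a source to an adjacent sink. Let $v_t,\tilde v_t$ be the speeds of the two flows on this arc. They are piecewise smooth in space, $C'$-Lipschitz in time, and lie in $[1/C',C']$. They differ by at most $\delta(t)$.

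Let $(\beta_t(y),q_t(y))$ solve the last two equations in (1) from $(y,1)$, stopping its angular motion at the sink. Define $(\tilde\beta_t,\tilde q_t)$ likewise for $Uf$. The quantity
$$Y=\left|\int_{\beta_t(y)}^{\tilde\beta_t(\tilde y)}\frac{db}{v_t(b)}\right|$$
is comparable to the distance between the two breakpoints. While both move, $\dot Y\le C'(Y+\delta)$. This remains true once one has stopped, because the other moves toward it. Gronwall's inequality and (1) give
$$|\beta_t(y)-\tilde\beta_t(\tilde y)|+|q_t(y)-\tilde q_t(\tilde y)|\le C'\left(|y-\tilde y|+\int_0^t\delta\right).\tag{5}$$

Applying the same argument to a single flow shows that $y\mapsto q_t(y)h(\beta_t(y))$ has variation at most $C'$ on the circle, for each fixed Lipschitz $h$. Koksma's inequality lets us replace the initial breakpoints of either flow by the uniform distribution, with error $C'\varepsilon$. By (5), the sums
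$$\frac1m\sum_{s_j=s}q_jh(\beta_j)\tag{6}$$
for the two flows therefore differ by at most $C'(\varepsilon+\int_0^t\delta)$. Taking $h=\sigma(\theta-\cdot)$ and using Gronwall again yields $\delta\le C'\varepsilon$.

For large $m$ there is thus no early stop, and every neuron reaches its sink by $T_1$. Taking $h$ to be a bump at a knot shows that the $M_k$ differ by at most $C'\varepsilon$. Start the comparison network at $\bar M(T_1)=M_0(T_1)\asymp1/N$. Then $z\le C/C_0<z_*$, and $H(T_1)\to0$ as $m\to\infty$. Lemma 4(iii) gives $\sup_{t\ge T_1}\|f_t-\bar f_t\|_\infty\to0$.

**Part (b).** First let $n=\infty$, so that (1) is a $C^1$ differential equation. Put $\lambda=A/\pi$. Whenever $q_j\le2$ for all $j$ and $\delta\le2N^{-7}$, Lemma 3 and (2) give
$$\|G\|_\infty+\|G'\|_\infty+\|G''\|_\infty\le1.01\lambda,\qquad sG''\ge0.98\lambda\ \text{ in zones of sources for }s.\tag{7}$$

Let $\partial$ denote differentiation with respect to the initialization. Put $p_j=\frac12\log q_j$ and
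$$Q=\frac1m\sum_jq_j\left(2(\partial p_j)^2+(\partial\beta_j)^2\right).$$
We have $\partial G=-G_{\partial f}$. Differentiating (1) gives
$$\tfrac12\dot Q=-\|\partial f\|^2+\frac1m\sum_js_jq_j\Big[G''(\partial\beta_j)^2+2G'\partial p_j\partial\beta_j+G\big(2(\partial p_j)^2+(\partial\beta_j)^2\big)\Big]\le1.01\lambda Q,\tag{8}$$
where $G$ and its derivatives are evaluated at $\beta_j$.

*Step 1: most neurons reach the sinks.* Put $\zeta=N^{-25}$ and $T_1=CA^{-1}\log N$. Up to numbering, the $\varepsilon$-regular initializations form a cube around the equispaced one. Run all their flows together, until one has $\delta=\zeta^2$ or some $q_j\notin(1/2,2)$.

Integrate (8) along segments of the cube. The root mean square distance in $(\beta_j,p_j)$ between any two of these flows is at most $C\varepsilon e^{2\lambda t}$. Every symmetric image of the center belongs to the cube after renumbering. By the triangle inequality, the same distance bound holds between each flow and its symmetric images. Hence $\delta\le\varepsilon N^C<\zeta^2$ before $T_1$, since $m\ge N^{C_0}$. Lemma 3 keeps all $q_j$ in $(1/2,2)$, so there is no early stop.

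Let $J$ contain the neurons starting at distance at least $\zeta/N$ from their sources. By Lemma 3, they are within $\zeta/N$ of their sinks at $T_1$. The other neurons form a fraction at most $C\zeta$. Using bumps in (6), the distance bound shows that the $M_k$ differ by at most $C\zeta$. With $\bar M(T_1)=M_0(T_1)$, we obtain $D(T_1)\le CN^2\zeta^2$.

*Step 2: the sweep continues.* Put
$$T=\frac{3\log m}{\lambda},\qquad T_2=T+\frac CA .$$
Then $T_1\le T_2\le N^4$. While all $q_j\le2$, Lemma 4(ii) applies with leftover mass $C\zeta$. It gives $D\le CN^6\zeta^2$ and $\delta\le2N^{-7}$. Lemma 3 then gives
$$|\log q_j|\le CAT_2N^{-2}<\log2 .$$
By continuity, these estimates and (7) hold through $T_2$, for every $\varepsilon$-regular initialization.

*Step 3: no neuron remains near a source.* A breakpoint cannot enter the zone of one of its sources. Outside those zones, it reaches the zone of a sink within time $C/A$. We bound the probability that neuron $j$ is still in a source zone at time $T$.

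Differentiate with respect to $\beta_j(0)$ alone. Then $Q(0)=1/m$, so (8) gives
$$|\partial\beta_j|+|\partial p_j|\le Ce^{1.01\lambda t}.$$
Write $\partial f=F_j+F_-$, where $F_j$ is the contribution of neuron $j$. Thus $\|F_j\|\le Cm^{-1}e^{1.01\lambda t}$. Let $Q_-$ omit neuron $j$ from $Q$. The calculation in (8) gives
$$\tfrac12\dot Q_-\le-\langle F_j+F_-,F_-\rangle+1.01\lambda Q_-\le\tfrac14\|F_j\|^2+1.01\lambda Q_- .$$
Since $Q_-(0)=0$ and $\|F_-\|\le C\sqrt{Q_-}$,
$$|\partial G'|\le\|\partial f\|\le Cm^{-1}\sqrt{1+t}\,e^{1.01\lambda t}.$$
In a source zone, $\partial\beta_j$ obeys a scalar linear equation with coefficient $s_jG''\ge0.98\lambda$ and forcing $s_j\partial G'$. If the neuron is there at time $T$, it has been there throughout. Consequently,
$$\partial\beta_j(T)\ge e^{0.98\lambda T}\left(1-Cm^{-1}(1+T)^{3/2}e^{0.03\lambda T}\right)\ge\tfrac12m^{2.9}.\tag{9}$$

Suppose the initialization is $\varepsilon/2$-regular. Moving neuron $j$ anywhere leaves it $\varepsilon$-regular, so (9) applies to every choice of $\beta_j(0)$ that remains in a source zone. The map $\beta_j(0)\mapsto\beta_j(T)$ crosses each level of that zone only upward, and hence at most once. Summing over source zones, these choices have measure at most $Cm^{-2.9}$.

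By Fubini's theorem and a union bound, with probability at least $1-1/m$ all neurons lie in sink zones at $T_2$. Enlarge $J$ to contain them all. The added mass is at most $C\zeta$, so $D(T_2)\le C\zeta\le N^{-20}$. Lemma 4(ii), now with no leftover mass, gives $\|f_t-\bar f_t\|_\infty\le N^{-7}$ forever. This proves the case $n=\infty$.

*Step 4: i.i.d. samples.* Fix an initialization for which the preceding conclusion holds. Let $\bar f_*$ and $\bar G_*$ be the population quantities at $z=z_*$. There $g=0$, so (2) and (4) give $-CA\xi^2\le s\bar G_*(\kappa+\xi)\le0$ in sink zones. Expanding the square,
$$\|f-f^*\|^2-\|\bar f_*-f^*\|^2=\|f-\bar f_*\|^2-\frac2m\sum_js_jq_j\bar G_*(\beta_j).\tag{10}$$
At some finite time $T_3$, the population flow has value at most $N^{-13}$ in (10), and its breakpoints are interior to their zones.

By Koksma's inequality, the empirical loss and the empirical fields $G,G'$ converge almost surely to their population versions, uniformly over networks of bounded mass. Gronwall's inequality shows that every empirical flow approaches the population flow on $[0,T_3]$.

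After $T_3$, continue while all breakpoints stay in their zones and $\|f-\bar f_*\|\le N^{-6}$. The total mass stays bounded. Indeed, the population field of the target is
$$G_{f^*}(\beta)=\frac A{4\pi}\left(\frac{3\cos N\beta}{N^2-1}+\frac{\cos3N\beta}{9N^2-1}\right),$$
so $cAN^{-2}m^{-1}\sum_jq_j\le\|f\|\|f^*\|$. The empirical loss is nonincreasing, and (10) therefore gives $\|f-\bar f_*\|^2\le N^{-13}+o(1)$. By (2) and (4), velocities point strictly inward at the zone boundaries. Thus both conditions persist forever for all sufficiently large $n$. ∎

## 4 GENERALIZATION

**Setting.** We measure performance by $\mathcal R=\inf_{t\ge0}\|f_t-f^*\|^2$. A lower bound on $\mathcal R$ applies to every stopping rule, including one that knows the target.

**Theorem 5 (Resolution Limit).** *Let $0<\gamma\le1$. The following statements hold for every gradient flow.*

*(i) For every $f^*\in\mathcal F$, on any grid or for $n=\infty$, with probability at least $1-Ce^{-cm\gamma^2}$,*
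$$\mathcal R\le C\left(\gamma^2\log^4(2/\gamma)+\frac{\log^2n}{n^2}\right).$$

*(ii) For every grid whose size $n\ge C/\gamma$ is a power of two, there is a smooth $f^*\in\mathcal F$ such that, with probability tending to one as $m\to\infty$,*
$$\mathcal R\ge c\min\{\gamma^2,\ 1/\log n\}.$$

*(iii) For every $m\ge(2/\gamma)^C$ there is a smooth $f^*\in\mathcal F$ such that, for $n=\infty$, with probability at least $1-1/m$,*
$$\mathcal R\ge c\min\{\gamma^2,\ 1/\log m\}.$$
*For $n$ i.i.d. uniform samples, the same holds with probability at least $1-1/m-o(1)$ as $n\to\infty$.*

*Proof.* Part (i) follows from Theorem 1. If $\gamma$ exceeds the constant in that theorem, take $t=0$ instead.

For (ii), let $N$ be the least power of two exceeding $C\max\{1/\gamma,\sqrt{\log n}\}$, and put $A=1/(3N)$. The target in Definition 3.1 belongs to $\mathcal F$, and Theorem 2(a) applies. For (iii), replace $n$ by $m$ and use Theorem 2(b). ∎

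For $C/n\le\gamma\le(\log n)^{-1/2}$, parts (i) and (ii) agree up to logarithms. At $\gamma=1$, a worst-case risk of $\epsilon$ requires $n\ge e^{c/\epsilon}$ in the setting of (ii), and $m\ge e^{c/\epsilon}$ in the setting of (iii). Choosing $\gamma$ slightly below $\sqrt\epsilon$ achieves the same risk with $\widetilde O(\epsilon^{-1/2})$ grid points and $\widetilde O(\epsilon^{-1})$ neurons.

## 5 RELATED WORK

In the lazy regime, univariate networks are described by splines (Williams et al., 2019; Jin & Montúfar, 2023). Lai et al. (2023) prove nearly linear interpolation of equispaced data, and Gentile & Welper (2022) prove approximation rates for trained networks. Theorem 1 belongs to this line of work. Its purpose here is to reach the threshold given by the lower bound. Shevchenko et al. (2022) obtain piecewise linear solutions in the mean-field regime using noise and explicit regularization.

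Clustering of neurons was studied by Maennel et al. (2018) and Williams et al. (2019). The closest negative result is due to Boursier & Flammarion (2024). They give three data points on which sufficiently small initialization leads to a spurious stationary point, even at infinite width. That alignment can cause failure is their observation. In our notation, small initialization means large $\gamma A$, whereas Theorem 2 allows $\gamma A$ of order $N^{-2}$. Holzmüller & Steinwart (2022) prove inconsistency when biases start at zero. Petrini et al. (2022) show that sparse feature-learning predictors can have worse polynomial rates than lazy ones.

Chizat & Bach (2018) and Wojtowytsch (2020) give conditions under which limits of infinite-width flows are global minimizers, without a sufficient finite width. Chizat et al. (2026) prove local convergence rates for shallow ReLU networks on spheres. Glasgow & Bruna (2026) obtain polynomial width when the mean-field loss decays faster than $t^{-2}$. Theorem 5(iii) shows that no polynomial width bound holds uniformly over the $C^1$ unit ball, even on the circle.

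## 6 CONCLUSION

For two-layer networks on the circle, nearly linear interpolation of all $C^1$ targets lasts only while breakpoints move by less than the sample spacing, up to logarithms. Stronger feature learning limits the attainable accuracy, and at fixed strength the cost of accuracy is exponential.

Our theorems concern gradient flow from a balanced initialization. They do not cover fixed step sizes or deeper networks, so they do not contradict the lazy-regime statements of the anonymous manuscript. The hard target depends on the accuracy, and each lower bound takes the other resource to be sufficiently large. The case of comparable $m$ and $n$ remains open.

## REFERENCES

Anonymous. A mechanism of implicit regularization in deep learning. Manuscript under double-blind review.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

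L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

R. Gentile and G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399, 2022.

M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.

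H. Jin and G. Montúfar. Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR*, 2023.

J. Lai, M. Xu, R. Chen, and Q. Lin. Generalization ability of wide neural networks on $\mathbb R$. arXiv:2302.05933, 2023.

H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

L. Petrini, F. Cagnetta, E. Vanden-Eijnden, and M. Wyart. Learning sparse features can lead to overfitting in neural networks. *NeurIPS*, 2022.

A. Shevchenko, V. Kungurtsev, and M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. *JMLR*, 2022.

F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.

S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

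## A PROOFS

### A.1 PROOF OF LEMMA 3

Let $h$ be invariant under $\mathcal S$. Then $h$ is $\pi$-periodic, $G_h$ is even, and $G_h(\beta+\pi/N)=-G_h(\beta)$. Averaging over alternating translations and using (3) gives
$$|G_h|\le CN^{-2}\|h\|_\infty.\tag{11}$$
Integrating (2) gives, for $0<\beta<\pi/N$ off the grid,
$$G_h'(\beta)=\int_{[-\beta,\beta]}h\,d\mu-\int_0^\beta G_h .\tag{12}$$
At grid points, every permitted value of $G_h'$ lies between its one-sided limits.

Let $f^{\rm sym}$ be the average of $f$ over $\mathcal S$. By (3), $\|f^{\rm sym}\|_\infty\le CN^{-2}\le CA/C_0$. Also $\|f-f^{\rm sym}\|_\infty\le\delta$.

Take $h=f^*-f^{\rm sym}$. For $0<\beta\le\pi/2N$, the function $\cos^3(N\theta)$ is nonnegative on $[-\beta,\beta]$ and at least $1/3$ on $[-\beta/2,\beta/2]$. Both arcs have $\mu$-measure comparable to $\beta+1/n$. For large $C_0$, equations (11) and (12) imply
$$cA(\beta+1/n)\le-G_h'(\beta)\le CA(\beta+1/n).$$
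The symmetries extend this estimate to every arc between knots. Finally, (2) gives $|G-G_h|,\ |G'-G_h'|\le\delta$. ∎

### A.2 PROOF OF LEMMA 4

**(i)** By (3) and symmetry,
$$g=\frac{A\tan(\pi/2N)}{2N}\langle\Lambda,\Lambda\rangle(z_*-z),\qquad z_*=\frac{\langle\cos^3(N\cdot),\Lambda\rangle}{\langle\Lambda,\Lambda\rangle}.$$
Thus $\dot z=2gz$ is a logistic equation. As $N\to\infty$, $\Lambda(u/N)$ converges uniformly to $1-2|u|/\pi$ on $[-\pi,\pi]$. Use $\cos^3u=(3\cos u+\cos3u)/4$. As both $N$ and $n/N$ tend to infinity,
$$\langle\Lambda,\Lambda\rangle\to\frac13,\qquad \langle\cos^3(N\cdot),\Lambda\rangle\to\frac{28}{9\pi^2},\qquad z_*\to\frac{28}{3\pi^2}=0.945\ldots$$
The least squared error over $z$, divided by $A^2$, tends in either norm to
$$\frac5{16}-\frac{784}{27\pi^4}=0.0144\ldots$$
In the zone of $0$ we have $\cos^3(N\theta)\ge0.99$, so $f^*-\bar f\le-0.04A$. Equations (11) and (12) give the remaining claims.

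**(ii)** Write
$$e=\|f-\bar f\|_{L^2(\mu)},\quad e_\infty=\|f-\bar f\|_\infty,\quad u_k=1-\bar M/M_k,\quad u=\max_k|u_k|.$$
Work while $J$ stays in its zones, $u\le N^{-2}$ and $e_\infty\le N^{-7}$. Then $c/N\le\bar M\le CAN$, and $M:=\sum_kM_k\le CAN^2$. With $k$ denoting the zone of neuron $j$, equation (1) gives
$$\tfrac12\dot D=\frac1m\sum_{j\in J}s_jq_j\big[\xi_jG'(\beta_j)+(\xi_j^2+u_k)G(\beta_j)\big]+g\sum_k\bar M\log\frac{\bar M}{M_k}.\tag{13}$$

Split $G=\bar G+E$, where $E=G_{\bar f-f}$. We have $s_j\bar G(\beta_j)=g+O(A\xi_j^2)$. By part (i), the terms containing $\bar G$, together with the last term of (13), are at most $gH-cAX$.

By (2), $|E|,|E'|\le e$ and $|E''|\le Ce_\infty$. Let $f_J$ be the part of the network indexed by $J$. Then
$$I:=\frac1m\sum_{j\in J}s_jq_j\big[u_kE(\beta_j)+(1-u_k)(E(\beta_j)-E(\kappa_k))\big]=\langle\bar f-f,f_J-\bar f\rangle\le-e^2+\zeta e .$$
Taylor's formula gives $E(\beta_j)-E(\kappa_k)=\xi_jE'(\beta_j)+O(e_\infty\xi_j^2)$. The terms of (13) containing $E$ are therefore at most
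$$I+ue\sqrt{MX}+Ce_\infty X\le\tfrac12\zeta^2+C(u^2M+e_\infty)X .$$
The last term is absorbed by $-cAX$. Hence $\dot D\le2gD+\zeta^2$. Since $2g=\dot{\bar M}/\bar M\ge0$,
$$D(t)\le\frac{\bar M(t)}{\bar M(t_0)}D_0\le CN^2D_0\le CN^{-18}.$$

For such small $H$, we have $H\asymp\sum_k(M_k-\bar M)^2/\bar M$. Therefore
$$u\le C\sqrt{ND},\qquad e_\infty\le\sum_k|M_k-\bar M|+\sqrt{MX}+\zeta\le CN\sqrt D+\zeta\le CN^{-8}.\tag{14}$$
These bounds also hold initially, and they improve the assumed bounds on $u$ and $e_\infty$. By (4), the inward speed at a zone boundary is at least $cA/N-e>0$. The assumptions thus persist through $[t_0,t_1)$.

**(iii)** While $e_\infty<cA/n$ for a sufficiently small $c$, inequality (4) prevents a neuron from leaving its sink. Then $X=0$, and (13) becomes $\dot H=2gH-2e^2$. Thus $H\le CN^2H(t_0)$. As in (14), $e_\infty\le CN\sqrt H$, which closes the argument when $H(t_0)$ is small enough. ∎

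### A.3 PROOF OF THEOREM 1

Here $\gamma$ is general again, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of residuals and test functions refer to $\mu$. Let $\nabla$ be the backward difference quotient on the grid, or the derivative if $n=\infty$. Put
$$S=(1+\nabla)^{-1},\qquad R(t)=\|r_t\|_\infty,\qquad V(t)=\|Sr_t\|_\infty .$$

**Step 1: the effect of moving breakpoints.** Let $\nu_t^\pm=m^{-1}\sum_{s_j=\pm1}q_j\delta_{\beta_j}$. Let $\ell(t)$ be the largest discrepancy of either measure from $d\beta/4\pi$, over all arcs and all times up to $t$.

Substitute $h=(1+\nabla)Sh$ in $G_h$ and sum by parts. This bounds $|G_h|$ by $C\|Sh\|_1$. It bounds $|G_h'(\beta)|$ by $C\|Sh\|_1$ plus a constant times the values of $|Sh|$ within one grid spacing of $\beta$ and $\beta+\pi$. In particular, $|G|,|G'|\le CV$. By (1), as long as the right side below is small,
$$\ell(t)\le C\gamma\left(1+\int_0^tV\right).\tag{15}$$
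Koksma's inequality also gives, on the whole circle,
$$\sup|f_t|+\operatorname{Lip}(f_t)\le C\ell(t)/\gamma.\tag{16}$$

For a test function $h$, equation (1) gives
$$\frac d{dt}\langle f,h\rangle=\int(2GG_h+G'G_h')\,d(\nu_t^++\nu_t^-).$$
Define $K$ by letting $\langle Kr,h\rangle$ be this integral against $d\beta/2\pi$. By (2), $\operatorname{TV}(G_h')\le C\|h\|_1$ and $|dG'|\le2R\,d\mu+|G|\,d\beta$. The preceding bounds and the product rule control the supremum and variation of the integrand, including its chosen values at grid points. Koksma's inequality yields
$$|\langle\dot r+Kr,h\rangle|\le C\ell\,\big(R\|Sh\|_1+V\|h\|_1\big).\tag{17}$$

**Step 2: the linear flow.** Residuals contain only even frequencies and the frequencies $\pm1$. Let $P_t$ be $e^{-tK}$ composed with projection onto these frequencies. The eigenvalue of $K$ at $\pm1$ is $3/16$. At even $p$ it is
$$k_p=\sum_{p'\equiv p\ (\mathrm{mod}\ n)}\frac{2+p'^2}{\pi^2(p'^2-1)^2},$$
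with only the term $p'=p$ if $n=\infty$. For $|p|\le n/2$, writing $[p]=1+|p|$, we have $k_p\asymp[p]^{-2}$ and $|k_{p+2}-k_p|\le C[p]^{-3}$. The symbol of $S$ is $O([p]^{-1})$, and its differences are $O([p]^{-2})$.

Put $\tau(t)=1+\min(t,n^2)$ and $\omega(t)=e^{-ct/n^2}$, with $c$ small. On both $L^1$ and $L^\infty$,
$$\|S^jP_t\|\le C\,\tau(t)^{-j/2}\omega(t)^2\qquad(j=0,1,2),\tag{18}$$
and factors $S$ may be replaced by their adjoints.

To verify (18), consider a symbol $F_p$ on the even frequencies. For $1\le b\le2n$, its convolution kernel has $L^1$ norm at most
$$C\left(b^{-1/2}\|F_p\|_{\ell^2}+b^{1/2}\|F_{p+2}-F_p\|_{\ell^2}\right).$$
This follows from Cauchy–Schwarz and Parseval, splitting the circle at distance $1/b$ from $\pi\mathbb Z$. Take $b=\sqrt{\tau(t)}$. For $j=1,2$, the symbol and its differences are bounded by
$$C\omega^2[p]^{-j}e^{-ct/[p]^2}\qquad\text{and}\qquad C\omega^2[p]^{-j-1}e^{-ct/[p]^2}.$$
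Their $\ell^2$ norms are at most $C\omega^2b^{1/2-j}$ and $C\omega^2b^{-1/2-j}$. The same estimates hold for $j=0$ when $t\ge n^2$. For $j=0$ and $t<n^2$, use $F_p=1-e^{-tk_p}$, whose two norms are $O(b^{1/2})$ and $O(b^{-1/2})$. The modes $\pm1$ decay exponentially. This proves (18).

**Step 3: continuation.** By (15) and (16), $\|(1+\nabla)r_0\|_\infty\le C$. Put $b_j=\tau^{-j/2}\omega^2$, and let $*$ denote convolution in time. Duhamel's formula, duality and (17) give
$$R\le Cb_1+C\ell\,(b_1*R+b_0*V),\qquad V\le Cb_2+C\ell\,(b_2*R+b_1*V).$$
Choose a large absolute $C_1$, and suppose that up to time $t$,
$$R\le C_1\tau^{-1/2}\omega,\qquad V\le C_1\tau^{-1}\omega.\tag{19}$$
Then (15) gives $\ell\le CC_1\gamma\log(1+\tau)$. For $(i,j)=(1,1),(0,2),(2,1),(1,2)$, splitting the integral at $\min(t/2,n^2)$ gives
$$b_i*(\tau^{-j/2}\omega)\le C\,\tau^{1-(i+j)/2}\,\omega\log(1+\tau).$$
Hence (19) improves to half its stated size as long as
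$$\gamma\sqrt\tau\log^2(1+\tau)\le c.$$
By continuity, it holds whenever $\sqrt\tau\le c/\varrho$.

If $\varrho\le c/n$, with a suitably smaller constant, this covers all times. Then $R\to0$ and $V$ is integrable, so the parameters converge to an interpolant. Otherwise, (19) gives $R\le C\varrho$ at a time of order $\varrho^{-2}$.

In both cases, (16) gives $\operatorname{Lip}(f_t)\le C\log n$ for finite $n$. Passing from the grid to the whole circle adds at most $C\log n/n$ to the error. ∎
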